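# The Cost of Many Change Points Is Determined by One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether learning under many change points is intrinsically harder than learning under one. An undetected change contaminates the data against which later changes are tested, an effect known as *endogenous confounding*. We prove that it costs at most a constant factor in every estimation problem. For any statistical model, any target parameter, and any loss that is a power of a metric, the minimax regret with $S$ changes in $T$ rounds is of the same order as $S+1$ times the minimax regret with one change in $T/(S+1)$ rounds. The latter is, up to constants, the sum of a stationary estimation cost and a two-sample detection cost. The constants do not depend on the model, and no detectability assumption is made. The upper bound is attained by a new black-box algorithm, Anytime Voting Restart (AVR), that does not know $S$.

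For general losses, we show that confounding is a real barrier. For every $s$ there is a problem with bounded regret under $s$ changes and regret of order $\sqrt T$ under $s+1$ changes, which is the largest possible jump. Finally, if the environment may react to the data, the reduction to one change holds for general losses, even under bandit feedback.

## 1 Introduction

### 1.1 Background

Most of sequential change-point theory concerns a single change. Data streams change repeatedly, and the usual remedy is to restart a single-change procedure after each alarm. Gafni, Iyengar and Zeevi (2026a) identified the weakness of this remedy. If a change is missed, the learner's reference sample mixes several regimes, and the next change may become harder to see. They call this *endogenous confounding*. For a sub-Gaussian mean under squared loss, they show that the damage is logarithmic, and obtain regret of order $S\log T$ against a lower bound of order $S\log(T/S)$.

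Their analysis raises a more general question: *is endogenous confounding a weakness of particular detectors, or a cost that every learner must pay?* Let $R_S(T)$ be the minimax regret with at most $S$ changes in $T$ rounds. Concatenating hard single-change instances gives $R_S(T)\gtrsim S\,R_1(T/S)$. Any cost that is specific to multiple changes must appear as a failure of the reverse inequality.

There are reasons to expect such a failure. In offline estimation of a Gaussian mean sequence, one change costs order $\log\log T$ and two cost order $\log T$ (Gao, Han and Zhang, 2020). Moreover, the control of confounding for means rests on an exact calculation with weighted averages. A general estimator has no guarantee at all on a sample drawn from several regimes.

### 1.2 Main contributions

**The minimax cost of every estimation problem.** For $1\le S<T$ and $n=\lceil T/(S+1)\rceil$, we prove (Theorem 4.3) that
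$$R_S(T)\;\asymp\;(S+1)\,R_1(n)\;\asymp\;(S+1)\big(R_0(n)+D(n)\big).$$
Here $D(n)$ is defined by a two-sample problem with fixed sample sizes. The constants depend only on the constant in a relaxed triangle inequality for the loss. The model need not be parametric, convex, dominated or light-tailed.

**An anytime black-box algorithm.** AVR (Section 3) cuts its history into short reference blocks and lets them vote. A history with $j$ changes has at most $j$ contaminated blocks. Using several block lengths at once makes AVR adaptive to $S$ with no logarithmic loss.

**A strict hierarchy for general losses.** Without the triangle inequality, no finite number of changes is representative. For every $s\ge1$ we construct a problem with $R_s(T)\le s+1$ and $R_{s+1}(T)\asymp\sqrt T$ (Theorem 5.1).

**A reduction for reactive environments.** If changes may depend on past data, one change determines the cost of many within a factor of 30, for general losses and feedback (Theorem 5.2).

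### 1.3 Related literature

Two lines of work are closest to this paper.

**Learning under non-stationarity.** Expert-tracking and adaptive-regret methods (Herbster and Warmuth, 1998; Hazan and Seshadhri, 2009; Daniely, Gonen and Shalev-Shwartz, 2015) compare learners through their observed losses. The estimation error for a general parameter is not observed. The black-box reduction of Wei and Luo (2021) uses observed rewards and an optimistic base learner, and loses logarithmic factors. Window-selection methods in the spirit of Lepski (1991) handle broad classes of statistical problems and also allow gradual drift (Mazzetto and Upfal, 2023; Huang and Wang, 2025). Their guarantees carry logarithmic or iterated-logarithmic factors. AVR borrows from this line the idea of comparing estimates across scales.

Particular models are treated by Gafni, Iyengar and Zeevi (2026a,b), and by Zhang, Zhu and Xie (2026), who exhibit a jump in regret between zero changes and one in satisficing bandits. We know of no earlier constant-factor characterization for arbitrary models, and no earlier separation between $s$ and $s+1$ changes for every $s$.

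**Quickest change detection.** Lorden (1971) reduces the detection of one change to sequential testing, and Shekhar and Ramdas (2024) reduce it to confidence sequences. These reductions bound the delay after a stationary past. Guarantees for several changes typically require minimum spacings and jump sizes (Yu et al., 2023). Our distinction between fixed and reactive environments parallels that between the criteria of Pollak (1985) and Lorden (1971). The game-theoretic reading of Lorden's criterion is due to Ritov (1990).

## 2 Problem formulation

A problem consists of a set $\Theta$ of *regimes*, a law $P_\theta$ for each regime, an action space, and a loss $\ell(\theta,a)\in[0,\infty)$ that is measurable in $a$. An environment is a deterministic sequence $\nu=(\theta_1,\dots,\theta_T)$. Round $\tau$ is a *change point* if $\theta_\tau\ne\theta_{\tau-1}$. The change points divide the horizon into *segments*.

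The observations $X_t\sim P_{\theta_t}$ are independent. A policy $\pi$ selects $a_t$ from $X_1,\dots,X_{t-1}$ and does not observe its losses. All policies and estimators may be randomized. Define
$$\mathcal R_T(\pi,\nu)=\mathbb E\sum_{t=1}^T\ell(\theta_t,a_t),\qquad R_S(T)=\inf_\pi\ \sup_{\nu\text{ with at most }S\text{ changes}}\mathcal R_T(\pi,\nu).$$
We assume $0<R_0(1)<\infty$, since otherwise all these values are zero or all are infinite. The function $R_1$ is nondecreasing, and restarting shows that it is subadditive.

We call $\ell$ an *estimation loss* if there are $\kappa\ge1$ and a symmetric measurable function $\rho\ge0$ such that, for all $\theta,a,a'$,
$$\rho(a,a')\le\ell(\theta,a)+\ell(\theta,a'),\qquad \ell(\theta,a)\le\kappa\big(\ell(\theta,a')+\rho(a,a')\big).\tag{1}$$
Condition (1) is in force everywhere except in Section 5.

### 2.1 Examples of estimation losses

**Example 1 (Tracking a parameter).** Let $\psi$ map regimes into a separable metric space, and let $\ell(\theta,a)=d(\psi(\theta),a)^p$ with $p>0$. Then (1) holds with $\rho=2^{-p}d^p$ and $\kappa=4^p$. This covers means, quantiles, entropies, covariance matrices, regression functions, densities and discrete labels.

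**Example 2 (Stochastic optimization).** The excess risk of a smooth, strongly convex objective with an interior minimizer is within constant factors of a squared distance. It satisfies (1), with $\kappa$ depending on the condition number.

### 2.2 The detection cost

Let $\mathbb D=\{1,2,4,\dots\}$, and take $k\le u$ in $\mathbb D$. A *two-sample estimator* $H(Y,Z)$ receives a reference sample $Y\sim P_{\theta'}^{\otimes u}$ and an independent current sample $Z\sim P_\theta^{\otimes k}$. It is *$\varepsilon$-reliable* if, for all $\theta'$ and $\theta$,
$$\mathbb P_{\theta',\theta}\big(\ell(\theta,H)\ge\varepsilon\big)\le\frac1{10},\qquad \mathbb P_{\theta,\theta}\big(\ell(\theta,H)\ge\varepsilon\big)\le\Big(\frac ku\Big)^2.\tag{2}$$
Thus $H$ is accurate with constant probability after a change, and with high probability when nothing has changed. Let $\varepsilon(u,k)$ be the infimum of the $\varepsilon$ for which such an estimator exists. The *detection cost* is
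$$D(n)=\max\{k\,\varepsilon(u,k):\ k,u\in\mathbb D,\ k\le u\le n\}.$$
This definition involves neither unknown change times nor contaminated samples.

## 3 The Anytime Voting Restart (AVR) algorithm

In the description and analysis of AVR, the indices $k,u,m,N$ range over $\mathbb D$.

### 3.1 Algorithm structure

AVR takes a concave nondecreasing *budget* $V:[0,\infty)\to(0,\infty)$ and two families of estimators.

* **(I1)** Each $G_u$ uses $u$ observations, and its output always has loss at most $V(0)$ under every regime. The numbers $r_u(\theta)=u\,\mathbb E_\theta\,\ell(\theta,G_u)$ satisfy $\sum_{k\le u}r_k(\theta)\le V(u)$ for every $\theta$.
* **(I2)** For $k\le u$, the two-sample estimator $H_{u,k}$ is $V(u)/k$-reliable.

Lemma A.5 constructs such inputs for every estimation problem. Put $\lambda_u=\beta V(u)$, where $\beta=2^{21}$.

**Prediction phase.** Restarts divide time into *runs*. A run opens with two warm-up rounds, in which AVR plays any fixed output of $G_1$. It continues with *epochs* $m=1,2,4,\dots$, where epoch $m$ consists of rounds $4m-1,\dots,8m-2$ of the run. The $2m$ rounds just before the epoch form its *history*, which is the previous epoch or the warm-up. Throughout epoch $m$, AVR plays
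$$g=G_m(\text{first half of the history}).$$

**Detection phase.** For each $N\le m$, put $u=m/N$ and cut the second half of the history into $N$ *reference blocks* $Y_1,\dots,Y_N$ of length $u$. For each $k\le u$, cut the epoch into $2m/k$ consecutive *windows* of length $2k$. If $Z,Z'$ are the two halves of such a window $W$, block $b$ *votes for* $W$ when
$$\min\big\{\rho\big(g,H_{u,k}(Y_b,Z)\big),\ \rho\big(g,G_k(Z')\big)\big\}\ge 2\lambda_u/k.\tag{3}$$
Every call to an estimator uses fresh randomness. The window is *flagged at scale $N$* if it receives at least $N/2$ votes.

> **Algorithm 1 (AVR).**
> 1. Start a run and play the two warm-up rounds.
> 2. For $m=1,2,4,\dots$, compute $g$. In each round of epoch $m$:
>    * play $g$, observe the data, and collect the votes for all windows that end in this round;
>    * if for some $N$ the epoch contains $N$ pairwise disjoint windows flagged at scale $N$, raise an alarm and return to Step 1.

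### 3.2 Stability and adaptivity

**Stability.** Short reference blocks produce false flags more often than long ones. AVR compensates by requiring $N$ disjoint flags at scale $N$, which makes the false-alarm probability exponentially small in $N$. The second test in (3) ties this probability to the stationary risks $r_k(\theta)$, whose sum is controlled by (I1). This avoids a union bound over the logarithmically many epochs.

**Adaptivity.** If the history has $j$ changes and $N\ge8j$, at least seven eighths of the reference blocks come from a single regime each. These regimes need not agree with one another, because the first bound in (2) holds for every $\theta'$. Each flag then costs about $V(m/N)$ in regret, so an alarm costs about $NV(m/N)$.

### 3.3 Detection from a contaminated history

Write
$$\Phi(x,y)=xV(y/x)\quad(x>0),\qquad\Phi(0,y)=0.$$
A change point $\tau$ is *inside* an interval if the interval contains both $\tau-1$ and $\tau$.

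**Proposition 3.1 (Bounded cost of confounding).** *Fix an environment, a starting round for a run, and an epoch $m$. There is a random variable $K\ge1$ with $\mathbb EK\le C_0$, determined by the data in the epoch and its history and by the epoch's internal randomness, with the following property. Let $t$ be a round of the epoch such that the epoch raises no alarm before round $t$. Let $j$ be the number of change points inside the interval from the start of the history to $t$. Then the loss of $g$ in the epoch through round $t$ is at most*
$$C_1\kappa\big(KV(m)+\Phi(j,m)\big).$$
*The constants $C_0,C_1$ are universal.*

The proof is in App. A.4. It makes no use of the accuracy of $g$, or of the votes cast by contaminated blocks.

**Computation.** Epoch $m$ involves at most $8m^2$ votes, so AVR makes $O(T^2)$ calls to its input estimators.

## 4 Regret analysis

### 4.1 Upper bound

**Theorem 4.1 (Regret of AVR).** *Suppose (I1) and (I2) hold for all $u\le T$. There is a universal constant $C$ such that, for every $S\ge0$ and every environment with at most $S$ changes,*
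$$\mathcal R_T(\mathrm{AVR},\nu)\le C\kappa\,(S+1)\,V\!\Big(\frac T{S+1}\Big).$$

**Proof sketch.** The full proof is in App. A.2.

*Step 1: False alarms.* In a stationary run, the probability of an alarm while $V(m)$ doubles is at most $1/8$ (Lemma A.1).

*Step 2: Restarts.* The chance of surviving therefore falls more slowly than the budget grows. Consequently, the runs within a segment of length $n$ cost $O(V(n))$ in total, even if there are many of them (Lemma A.2).

*Step 3: Epochs.* Stationary epochs are paid for by (I1), and the others by Proposition 3.1. Concavity of $V$ gives the sum.

### 4.2 Lower bound

**Theorem 4.2 (Lower bound).** *Let $1\le S<T$ and $n=\lceil T/(S+1)\rceil$. Then*
$$R_S(T)\ge\frac{S+1}3R_1(n),\qquad R_1(n)\ge\max\Big\{R_0(n),\frac{D(n)}{384\kappa}\Big\}.$$

The proof is in App. A.5. The first inequality uses the block-by-block construction of Gafni, Iyengar and Zeevi (2026a). The second turns a single-change policy into a two-sample estimator by simulating a change at a random time.

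### 4.3 The minimax cost

**Theorem 4.3 (One change determines the cost of many).** *For every problem with an estimation loss, all $1\le S<T$, and $n=\lceil T/(S+1)\rceil$,*
$$R_S(T)\asymp(S+1)R_1(n)\asymp(S+1)\big(R_0(n)+D(n)\big),$$
*with constants depending only on $\kappa$. If $R_1$ is unbounded, one instance of AVR attains this order for all $S$ and $T$ simultaneously. If $R_1$ is bounded, the same holds for all $S$ and all $T$ up to any prescribed limit.*

The theorem turns fixed-sample results into sharp tracking rates. Let $\delta(v)$ be the minimax expected loss given $v$ i.i.d. observations.

**Corollary 4.4 (Rates from batch estimation).** *If $\ell\le B$, then*
$$n\delta(n)\le R_0(n)\le B+\sum_{v=1}^{n-1}\delta(v),\qquad D(n)\le8B\log(en)+384\kappa\max_{1\le v\le n}v\,\delta(v)\log\frac{en}v.$$
*In particular, if $\delta(v)\asymp v^{-\gamma}$ with $0<\gamma<1$, then $R_S(T)\asymp(S+1)^\gamma T^{1-\gamma}$ for $1\le S<T$. AVR attains this rate without knowing $S$ or $T$.*

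Both results are proved in App. A.6.

### 4.4 Discussion

* When $\delta(v)\asymp v^{-\gamma}$ with $\gamma<1$, AVR matches the worst-case order of a learner who is told the change points. This covers the usual Hölder regression and density problems under integrated loss. For a bounded mean under absolute loss it gives $\Theta(\sqrt{ST})$, matching the lower bound announced by Gafni, Iyengar and Zeevi (2026a).
* Consider a $\sigma^2$-sub-Gaussian mean in a known interval of length $M$, under squared loss. Clipped sample means give $R_0(n)+D(n)=O(M^2+\sigma^2\log(en))$. AVR therefore has anytime regret
$$O\Big((S+1)\Big(M^2+\sigma^2\log\frac{eT}{S+1}\Big)\Big).$$
This closes the $\log S$ gap raised by those authors when the interval is known. Their own algorithm does not need that knowledge.
* Theorem 4.3 is a black-box statement. Any bound on $R_1$, however obtained, transfers to all $S$ with only a constant-factor loss.

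## 5 Beyond estimation

### 5.1 A strict hierarchy

AVR uses (1) to check one estimate against another. Without (1), confounding can be unavoidable.

**Theorem 5.1 (No finite number of changes is representative).** *For every $s\ge1$ there is a problem with losses in $[0,1]$ such that, with $b=4(s+1)^2$,*
$$R_s(T)\le s+1\quad\text{for all }T,\qquad R_{s+1}(T)\ge\frac{\sqrt T}{8\,b^{s+2}}\quad\text{for all }T\ge b.$$

This jump is maximal. If the loss and $R_0$ are bounded, restarting every $\lceil\sqrt T\rceil$ rounds gives $R_S(T)=O(\sqrt T)$ for each fixed $S$.

**Proof sketch.** The learner must report many points from the support of the current regime. A regime may penalize any report that meets $s+1$ specified other supports. With $s$ changes, reporting all past data is safe. With $s+1$ changes, an invisible sequence of changes can contaminate any long report. The full proof is in App. A.7.

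### 5.2 Reactive environments

The reduction can be restored by strengthening the single-change guarantee. Allow the law $P_\theta(\cdot\mid a_t)$ of $X_t$ to depend on the action, as in bandits or partial monitoring. A *reactive* environment chooses $\theta_t$ as a measurable function of past actions and observations, with at most $S$ changes along every history. Let $\bar R_S(T)$ be the resulting minimax regret. For measurability, assume that $\Theta$ is countable and that the action and observation spaces are standard Borel.

**Theorem 5.2 (Reduction for reactive environments).** *For every nonnegative loss, all $1\le S<T$, and $n=\lceil T/(S+1)\rceil$,*
$$\tfrac13(S+1)\bar R_1(n)\le\bar R_S(T)\le10(S+1)\bar R_1(n).$$

The proof is in App. A.8. It runs a single-change policy and restarts whenever a change occurring now would be too expensive.

## 6 Conclusion and future work

In estimation, the minimax cost of many changes is determined by one change, and hence by stationary estimation and two-sample detection. For general losses this fails at every finite number of changes, unless the environment is reactive.

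Our numerical constants are large, and AVR needs the budget $V$. Practical calibration is left open. It would also be of interest to identify exactly which losses admit the reduction in fixed environments, and to extend the characterization to dependent data.

## A Appendix

### A.1 Notation

Extend the environment by $\theta_t=\theta_T$ for $t>T$. For every possible starting round and every epoch $m\le T$, define $g$ and all votes using independent random seeds, whether or not AVR reaches that epoch. Write $L$ for the length of a run and $n_j$ for the lengths of the segments within the horizon.

Since $V$ is concave and positive, $V(x)/x$ is nonincreasing. Hence $\Phi$ is nondecreasing in each argument, and $\Phi(cx,y)\le c\,\Phi(x,y)$ for $c\ge1$. Jensen's inequality gives
$$\sum_i\Phi(x_i,y_i)\le\Phi\Big(\sum_ix_i,\sum_iy_i\Big).\tag{4}$$
Put $\Phi^*=\Phi(S+1,T)$. In particular, $\sum_jV(n_j)\le\Phi^*$.

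Epoch $m$ has *level* $h$ if $2^hV(1)\le V(m)<2^{h+1}V(1)$. No level is skipped, because $V(2m)\le2V(m)$.

### A.2 Proof of Theorem 4.1

We use Proposition 3.1 and two lemmas, which are proved in App. A.3.

**Lemma A.1 (False alarms).** *Consider a run in a stationary environment. For each $h$, let $\mathcal B_h$ be the event that the alarm condition is met in some epoch of level $h$. Then $\mathbb P(\mathcal B_h)\le1/8$.*

**Lemma A.2 (Total cost of restarts).** *With runs truncated at the horizon, $\mathbb E\sum_{\rm runs}V(L)\le65\,\Phi^*$.*

Call an epoch *clean* if it and its history share one regime, and *dirty* otherwise. Given the starting round of the run, this is deterministic. Call the epoch *armed* if the run plays the first round of its history. Give it the charge $r_m(\theta)$ if it is clean with regime $\theta$, and $V(m)$ if it is dirty.

Fix a starting round and $m$. The event that a run starts there and arms epoch $m$ is decided before any observation in that epoch's history. It is therefore independent of the epoch's $g$ and $K$.

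A clean epoch loses at most $4m\,\ell(\theta,g)$, whose expectation is $4r_m(\theta)$. For dirty epochs, apply Proposition 3.1 at the last round played. Each warm-up costs at most $2V(0)\le2V(L)$. Thus
$$\mathcal R_T\le2\,\mathbb E\sum_{\rm runs}V(L)+(4+C_0C_1\kappa)\,\mathbb E\sum_{\rm armed}\text{charge}+C_1\kappa\,\mathbb E\sum_{\rm played}\Phi(j,m),\tag{5}$$
where the last sum is over epochs in which at least one round is played.

Each change point is counted in at most two of the numbers $j$, and the histories of played epochs are disjoint. By (4), the last sum is at most $\Phi(2S,T)\le2\Phi^*$.

The armed epochs are of three kinds.

* *Not played in full.* Each run has at most two. They satisfy $m\le L$, so each has charge at most $V(L)$.
* *Dirty and played in full.* Here $j\ge1$, so $V(m)\le\Phi(j,m)$. The total charge is at most $2\Phi^*$.
* *Clean and played in full.* Each lies in the intersection $I$ of a run and a segment. By (I1), those in a given $I$ have total charge at most $V(|I|)$. Every nonempty $I$ starts at the first round of its run or of its segment. The total is therefore at most $\sum_{\rm runs}V(L)+\sum_jV(n_j)$.

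Substituting these bounds into (5) and applying Lemma A.2 gives $\mathcal R_T\le C\kappa\Phi^*$. ∎

### A.3 Proofs of lemmas

#### A.3.1 Proof of Lemma A.1

Fix the regime $\theta$ and put
$$\tilde r_u=\sum_{k\le u}\frac ku\,r_k(\theta),\qquad\mu_u=\frac{\tilde r_u}{\lambda_u}.$$
By (I1), $\mu_u\le1/\beta$ and $\sum_{u\le m}\tilde r_u\le2V(m)$. Fix an epoch $m$.

**Step 1: Removing $g$.** By Markov's inequality, $\ell(\theta,g)\ge\lambda_m/m$ has probability at most $\mu_m$. For $k\le u\le m$ we have $\lambda_u/k\ge\lambda_m/m$. Outside that event, (1) and (3) therefore show that a vote of block $b$ for $W$ implies
$$E_{b,W}=\big\{\ell(\theta,H_{u,k}(Y_b,Z))\ge\lambda_u/k\ \text{ and }\ \ell(\theta,G_k(Z'))\ge\lambda_u/k\big\}.$$
The two conditions are independent. By (2) and Markov's inequality, $\mathbb P(E_{b,W})\le(k/u)^2r_k(\theta)/\lambda_u$.

**Step 2: Atypical reference blocks.** Fix $N$ and $u=m/N$. Define
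$$\varphi_b=\frac1{2N}\sum_W\mathbb P(E_{b,W}\mid Y_b),$$
where the sum is over all windows used at this scale. There are $2Nu/k$ windows of length $2k$, so $\mathbb E\varphi_b\le\mu_u$.

Call $b$ *good* if $\varphi_b\le1/64$, and *bad* otherwise. The blocks are independent, and each is bad with probability at most $64\mu_u\le2^{-8}$. Hence
$$\mathbb P(\text{at least }N/4\text{ bad blocks})\le2^N(64\mu_u)^{\lceil N/4\rceil}\le2^{14}\mu_u2^{-N}.$$

**Step 3: Disjoint flags.** Outside the exceptional events of Steps 1 and 2, every flagged window $W$ satisfies
$$F_W=\{E_{b,W}\text{ holds for at least }N/4\text{ good blocks }b\}.$$
Condition on $Y=(Y_1,\dots,Y_N)$. By Markov's inequality,
$$\Lambda:=\sum_W\mathbb P(F_W\mid Y)\le8\sum_{b\text{ good}}\varphi_b.$$
So $\Lambda\le N/8$ and $\mathbb E\Lambda\le8N\mu_u$.

For pairwise disjoint windows, the events $F_W$ are conditionally independent. A union bound over sets of $N$ disjoint windows bounds the conditional probability that $F_W$ holds throughout some such set by
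$$\frac{\Lambda^N}{N!}\le\Big(\frac{e\Lambda}N\Big)^N\le\frac{e\Lambda}N\,2^{1-N}.$$
The expectation of the right side is at most $44\mu_u2^{-N}$.

**Step 4: Summation.** Using $V(m)\le NV(m/N)$, the alarm probability in epoch $m$ is at most
$$2^{15}\sum_{N\le m}2^{-N}\mu_{m/N}\le\frac{2^{15}}{\beta V(m)}\sum_{N\le m}N2^{-N}\,\tilde r_{m/N}.$$
For fixed $N$, the sum of $\tilde r_{m/N}$ over epochs of level $h$ is at most $2^{h+2}V(1)$, and each such epoch has $V(m)\ge2^hV(1)$. Since $\sum_NN2^{-N}\le2$, we obtain $\mathbb P(\mathcal B_h)\le2^{18}/\beta=1/8$. ∎

#### A.3.2 Proof of Lemma A.2

**Step 1: Survival probabilities.** Consider a stationary run. Let $p_h$ be the probability that none of $\mathcal B_0,\dots,\mathcal B_{h-1}$ occurs, with $p_{-1}=p_0=1$.

The event $\mathcal B_h$ uses no observations from levels below $h-1$, so it is independent of $(\mathcal B_0,\dots,\mathcal B_{h-2})$. Lemma A.1 gives $p_{h+1}\ge p_h-p_{h-1}/8$. If $p_h\ge\frac34p_{h-1}$, this is at least $\frac56p_h$. By induction, $p_{h+1}\ge\frac34p_h$ for all $h$.

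**Step 2: One run.** We claim that, for $n\le T$,
$$\mathbb EV(L\wedge n)\le64\,V(n)\,\mathbb P(L\ge n).\tag{6}$$
This is clear for $n\le2$. Otherwise, let $h^*$ be the level of the epoch containing round $n$. Then $2^{h^*}V(1)\le V(n)$ and $p_{h^*+1}\le\mathbb P(L\ge n)$.

Round $L\wedge n$ lies in an epoch $m$ of level $h$ with probability at most $p_h$. In that case $V(L\wedge n)\le8V(m)\le2^{h+4}V(1)$. Therefore
$$\mathbb EV(L\wedge n)\le16V(1)\,p_{h^*+1}\sum_{h\le h^*}2^h\Big(\frac43\Big)^{h^*+1-h}\le64\cdot2^{h^*}V(1)\,p_{h^*+1},$$
which proves (6).

**Step 3: All runs.** Condition on a run starting at a given round of segment $j$, and apply (6) with $n$ equal to the number of rounds left in the segment. Both sides depend only on observations in that segment. The event $L\ge n$ says that the run plays the segment's last round, and at most one run does so. Summing over starting rounds, the runs contained in segment $j$ contribute at most $64V(n_j)$ in expectation.

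At most $S$ runs have a change point inside them. By (4), they contribute at most $\Phi^*$. The total is at most $65\Phi^*$. ∎

### A.4 Proof of Proposition 3.1

Condition on $g$, which is independent of the reference blocks, the windows and the voting seeds. The change points cut the epoch into stationary *pieces* $J$, with regimes $\theta_J$. Put $\ell_J=\ell(\theta_J,g)\le V(0)$. Let $j_0$ be the number of change points inside the history.

**Step 1: Marked windows.** Fix $N\le m$, and put $u=m/N$ and $\lambda=\lambda_u$. Call $J$ *costly* if $u\ell_J\ge3\kappa\lambda$. For a costly piece, let $k_J\le u$ be the least $k\in\mathbb D$ with $k\ell_J\ge3\kappa\lambda$. Since $\ell_J<3\kappa\lambda$, minimality gives $k_J\ell_J<6\kappa\lambda$. *Mark* all windows of length $2k_J$ contained in $J$. The marked windows are pairwise disjoint.

If a block does not vote for a marked window in $J$, one of the two estimates $a$ in (3) has $\rho(g,a)<2\lambda/k_J$. By (1),
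$$\ell(\theta_J,a)\ge\ell_J/\kappa-\rho(g,a)\ge\lambda/k_J.$$
If the block comes from a single regime, (I2) and (I1) bound the probability of this by $1/10+1/\beta\le1/8$.

**Step 2: Most marked windows receive votes.** Say that $N$ *fails* if all of the following hold:

* $N\ge8j_0$;
* there are at least $4N$ marked windows;
* fewer than $N$ of the first $4N$ marked windows are flagged at scale $N$.

Suppose the first two conditions hold. Let $f$ be the fraction of the $4N^2$ possible votes for these windows that are not cast. At most $N/8$ blocks are contaminated, so $\mathbb Ef\le1/4$. Failure implies $f>3/8$.

McDiarmid's (1989) inequality states that $\mathbb P(f-\mathbb Ef\ge x)\le\exp(-2x^2/\sum_ic_i^2)$ when $f$ is a function of independent variables and the $i$-th variable can alter it by at most $c_i$. Here the variables are $N$ blocks, $4N$ windows and $4N^2$ seeds, with $c_i$ equal to $1/N$, $1/(4N)$ and $1/(4N^2)$ respectively. Thus $\sum_ic_i^2\le3/(2N)$, and
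$$\mathbb P(N\text{ fails})\le e^{-N/48}.$$
Let $K$ be one plus the largest failing $N$, with $K=1$ if none fails. Then $\mathbb EK\le1+\sum_NNe^{-N/48}=:C_0$.

**Step 3: Bounding the loss.** Let $t$ and $j$ be as in the statement, so $j\ge j_0$. Let $N$ be the least element of $\mathbb D$ with $N\ge\max\{K,8j\}$. If $N>m$, the loss is at most $4mV(0)\le4\Phi(N,m)$.

Otherwise, $N$ does not fail. Either there are fewer than $4N$ marked windows, or an alarm is raised by the end of the $4N$-th. In both cases the rounds through $t$ meet at most $4N$ marked windows. Their loss has three parts.

* Marked windows cost at most $12\kappa\lambda$ each, for a total of $48\kappa\lambda N$.
* Pieces that are not costly cost at most $4m\cdot3\kappa\lambda/u=12\kappa\lambda N$ in total.
* A costly piece has fewer than $4k_J$ rounds outside its marked windows, which cost at most $24\kappa\lambda$. At most $j+1\le N$ pieces have begun by round $t$.

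The sum is at most $84\kappa\lambda N=84\beta\kappa\,\Phi(N,m)$. Finally, $N\le\max\{2K,16j\}$ gives $\Phi(N,m)\le2KV(m)+16\Phi(j,m)$. ∎

### A.5 Proof of Theorem 4.2

We need two consequences of (1). The first is the metric form of the median trick (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016).

**Lemma A.3 (Majority selection).** *For even $q$, there is a rule selecting one of $q$ actions with the following property. For every $\theta$ and $x$, if more than half the actions have loss below $x$, the selected action has loss below $3\kappa x$.*

*Proof.* Select the $a_i$ that minimizes the $(q/2+1)$-th smallest of $\rho(a_i,a_1),\dots,\rho(a_i,a_q)$. For any action with loss below $x$, this value is below $2x$. The selected action is therefore within $2x$ of more than half the actions, one of which has loss below $x$. Apply (1). ∎

**Lemma A.4 (Clipping).** *Some action $a_0$ has loss at most $\ell_0:=6\kappa R_0(1)$ under every regime. Every estimator can be modified, without increasing any loss, so that its loss never exceeds $18\kappa^2R_0(1)$.*

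*Proof.* Take a data-free random action $a$ with $\sup_\theta\mathbb E\ell(\theta,a)\le2R_0(1)$. Fix $\theta_0$ and choose $a_0$ with $\ell(\theta_0,a_0)\le2R_0(1)$. By (1),
$$\ell(\theta,a_0)\le\kappa\big(\ell(\theta,a)+\ell(\theta_0,a)+\ell(\theta_0,a_0)\big).$$
Taking expectations proves the first claim.

If an output $a'$ has $\rho(a',a_0)>2\ell_0$, its loss exceeds $\ell_0$ under every regime, and we replace it by $a_0$. Every other output has loss at most $3\kappa\ell_0$. ∎

**Step 1: Concatenation.** Fix a policy. The horizon contains $q=\lfloor(S+1)/2\rfloor\ge(S+1)/3$ consecutive blocks of length $n$, because $n\le2T/(S+1)$.

Suppose the environment has been fixed on the earlier blocks. Treating their observations as internal randomness, the learner's behavior on the next block is a policy with horizon $n$. For any $\eta>0$, some continuation with at most one change inside the block costs it at least $R_1(n)-\eta$. Keep the last regime after the final block. The resulting environment has at most $2q-1\le S$ changes, which proves the first inequality.

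**Step 2: Extracting a two-sample estimator.** Clearly $R_1\ge R_0$. Take $R>R_1(n)$ and a policy $\pi$ with single-change regret at most $R$ over $n$ rounds. Fix $k\le u\le n$ in $\mathbb D$. If $k\le2$, the constant estimator $a_0$ gives $k\varepsilon(u,k)\le12\kappa R$.

Otherwise, put $u'=u/4$ and $k'=k/4$. Draw $t$ uniformly from $\{\lfloor u'/2\rfloor+1,\dots,u'\}$, and independently draw $i$ uniformly from $\{0,\dots,\lceil k'/2\rceil-1\}$. Feed $\pi$ with $t-1-i$ reference observations followed by $i$ current observations, and output its $t$-th action.

This is the action of $\pi$ at round $t$ in the environment that switches from $\theta'$ to $\theta$ at round $t-i$. There are at most $u'$ switching rounds, and each pair $(t-i,t)$ has probability at most $4/(u'k')$. The expected loss is therefore at most $4R/k'=16R/k$. If $\theta'=\theta$, it is at most $2R/u'=8R/u$.

**Step 3: Amplification.** With $x=128R/k$, the loss is at least $x$ with probability at most $1/8$ in general, and at most $k/(16u)$ when $\theta'=\theta$. Run four independent copies on disjoint quarters of the two samples, and apply Lemma A.3. The result has loss at least $3\kappa x$ only if two copies have loss at least $x$. The corresponding probabilities are at most $6/64<1/10$ and $6(k/(16u))^2\le(k/u)^2$. Hence $k\varepsilon(u,k)\le384\kappa R$. Let $R\downarrow R_1(n)$. ∎

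### A.6 Proofs of Theorem 4.3 and Corollary 4.4

**Lemma A.5 (Existence of inputs).** *Let $\bar T\le\infty$, and let $V$ be concave and nondecreasing. Suppose $V(0)\ge18\kappa^2R_0(1)$ and $V(u)>8R_0(u)+D(u)$ for all $u\in\mathbb D$ with $u\le\bar T$. If $\bar T$ is finite or $V$ is unbounded, there are inputs satisfying (I1) and (I2) for all $u\le\bar T$.*

*Proof.* Condition (I2) follows from $\varepsilon(u,k)\le D(u)/k<V(u)/k$.

For (I1), group the $u\le\bar T$ by the value $h=\lfloor\log_2V(u)\rfloor$. Each nonempty group has a largest element $u_h$. Choose a policy whose stationary regret over $u_h$ rounds is at most $V(u_h)/8\le2^{h-2}$. For $u$ in this group, let $G_u$ be that policy's action at a uniformly random round in $(u/2,u]$, clipped by Lemma A.4.

Then $r_u(\theta)$ is at most twice the policy's expected loss on $(u/2,u]$. These intervals are disjoint, so group $h$ contributes at most $2^{h-1}$ to the sum in (I1). The groups up to that of $u$ contribute at most $V(u)$ in total. ∎

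**Proof of Theorem 4.3.** Apply Lemma A.5 with $\bar T=n$ and the constant budget $V=18\kappa^2(R_0(n)+D(n))$. Theorem 4.1 with $S=1$, together with Theorem 4.2, gives $R_1(n)\asymp R_0(n)+D(n)$.

Next, take
$$V(x)=400\kappa^2\inf_{i\ge1}R_1(i)\Big(1+\frac xi\Big),$$
where $i$ ranges over the integers. This function is concave and nondecreasing, and $V(0)=400\kappa^2R_0(1)$. Subadditivity gives $R_1(u)\le\lceil u/i\rceil R_1(i)$. With Theorem 4.2, this yields
$$V(u)\ge400\kappa^2R_1(u)>8R_0(u)+D(u).$$
So Lemma A.5 applies, with $\bar T=\infty$ when $R_1$ is unbounded. Since $V(x)\le800\kappa^2R_1(\lceil x\rceil)$ for $x>0$, Theorem 4.1 bounds the regret of AVR by $800C\kappa^3(S+1)R_1(n)$. Theorem 4.2 gives the matching lower bound. ∎

**Proof of Corollary 4.4.** A policy's action at a uniformly random round is a batch estimator, so $n\delta(n)\le R_0(n)$. Playing a nearly minimax batch estimator in each round gives the upper bound on $R_0(n)$.

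Fix $k\le u\le n$ in $\mathbb D$. Let $q$ be the least element of $\mathbb D$ with $q\ge2\log_2(u/k)+4$. Then $q\le8\log(eu/k)$. If $k<q$, we have $k\varepsilon(u,k)\le qB\le8B\log(en)$.

Otherwise, split the current sample into $q$ groups of size $v=k/q$. For any $\delta'>\delta(v)$, apply an estimator of risk at most $\delta'$ to each group, and use Lemma A.3 with $x=16\delta'$. The failure probability is at most $2^q16^{-q/2}=2^{-q}\le(k/u)^2/16$, so both bounds in (2) hold. Thus
$$k\varepsilon(u,k)\le48\kappa\,qv\,\delta(v)\le384\kappa\,v\,\delta(v)\log(en/v).$$
If $\delta(v)\asymp v^{-\gamma}$ with $0<\gamma<1$, these bounds give $R_0(n)+D(n)\asymp n^{1-\gamma}$. Apply Theorem 4.3. ∎

### A.7 Proof of Theorem 5.1

**Step 1: The problem.** Let $\mathcal X=[0,1]\times(\mathbb R/\mathbb Z)$. A *curve* is a set $\Gamma=\{(x,p(x)\bmod1):x\in[0,1]\}$, where $p$ is a real polynomial. Distinct curves have finite intersection, since a nonconstant polynomial takes integer values at only finitely many points of $[0,1]$.

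A regime is a triple $(\Gamma,m,\mathcal T)$. Here $m$ is a positive integer, and $\mathcal T$ is either empty or a set of $s+1$ curves different from $\Gamma$. An observation is a point of $\Gamma$ with uniform first coordinate. An action is a finite set $a\subset\mathcal X$, with loss
$$\ell\big((\Gamma,m,\mathcal T),a\big)=\begin{cases}1,&\mathcal T\ne\emptyset\text{ and }a\text{ meets every curve in }\mathcal T,\\ m^{-1}\mathbf 1\{|a\cap\Gamma|<m\},&\text{otherwise.}\end{cases}$$

**Step 2: At most $s$ changes.** Play $a_t=\{X_1,\dots,X_{t-1}\}$. The environment uses at most $s$ curves besides the current one. Any nonempty $\mathcal T$ therefore contains an unused curve, which the observations almost surely avoid. After $m$ rounds of a segment, the action almost surely contains $m$ distinct points of the current curve. Each segment costs at most $1$, so $R_s(T)\le s+1$.

**Step 3: Hiding the changes.** Choose $d\ge1$ with $b^d\le T<b^{d+1}$. It suffices to consider the first $n=b^d$ rounds. All regimes below use $m=\sqrt n=(2s+2)^d$. Fix a policy, and let
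$$I_t=\{r<t:X_r\in a_t\}.$$
Write $\mathbb U$ for probability when the observations are i.i.d. uniform on $\mathcal X$.

We hide the regimes with random polynomials, as in secret sharing (Shamir, 1979). Given any change points, assign to each segment an independent polynomial $A\sum_{i=0}^n\zeta_ix^i$, with i.i.d. standard normal $\zeta_i$.

Condition on the first coordinates of the observations, which are almost surely distinct. The polynomial values form a centered Gaussian vector with covariance $A^2\Sigma$, where $\Sigma$ is positive definite by the Vandermonde determinant. Modulo one, its Fourier coefficients are $\exp(-2\pi^2A^2z^\top\Sigma z)$ for $z\in\mathbb Z^n$. Their sum over $z\ne0$ tends to zero as $A\to\infty$. By dominated convergence, the law of the observations tends to the uniform law in total variation.

Let $R$ be the policy's worst-case regret with at most $s+1$ changes. First take no change and $\mathcal T=\emptyset$. Given the past, the polynomial's value at any new argument is a nondegenerate Gaussian. Almost surely, then, $a_t\cap\Gamma$ contains only observed points. Letting $A\to\infty$ gives
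$$R\ge\frac1m\sum_{t\le n}\mathbb U(|I_t|<m).\tag{7}$$

Next take change points $\tau_1<\dots<\tau_{s+1}$. Let $\mathcal T$ be empty in the first $s+1$ segments, and let it consist of their curves in the last segment. All $s+2$ curves are almost surely distinct. Say that round $t$ is *trapped* if $t\ge\tau_{s+1}$ and $I_t$ meets each of the first $s+1$ segments. A trapped round has loss $1$, so
$$R\ge\sum_{t\le n}\mathbb U(t\text{ is trapped}).\tag{8}$$
We may average (8) over change points drawn independently of everything else.

**Step 4: Every long report can be trapped.** For $0\le i\le d$, divide $\{1,\dots,n\}$ into consecutive *$i$-cells* of length $b^i$. Each $(i+1)$-cell has $b$ children. Draw the change points as follows.

1. Choose $i\in\{0,\dots,d-1\}$, giving each value probability at least $2^{-i-1}$.
2. Choose a uniformly random $(i+1)$-cell.
3. Choose a uniformly random set of $s+1$ of its children, excluding the first child. The change points are their first rounds.

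Fix $t$ and a value of $I_t$ with $|I_t|\ge m$. Call a cell *occupied* if it meets $I_t$, and *rich* if it has at least $s+2$ occupied children. Let $o_i$ count the occupied $i$-cells, and let $q_i$ count the rich $(i+1)$-cells. Then $o_i\le(s+1)o_{i+1}+bq_i$. Iterating, and using $o_0\ge m$, $o_d=1$ and $(s+1)^d\le m/2$, gives
$$\sum_{i<d}(s+1)^iq_i\ge\frac m{2b}.$$

Suppose the chosen cell is rich, and the chosen children are its second through $(s+2)$-th occupied children. Then each of the first $s+1$ segments meets $I_t$. Also $I_t$ has an element at or after $\tau_{s+1}$, so $t>\tau_{s+1}$. Round $t$ is therefore trapped with probability at least
$$\sum_{i<d}2^{-i-1}\,\frac{q_ib^{i+1}}n\,b^{-(s+1)}\ge\frac1{2nb^s}\sum_{i<d}(s+1)^iq_i\ge\frac1{4mb^{s+1}}.$$
By (8),
$$R\ge\frac1{4mb^{s+1}}\sum_{t\le n}\mathbb U(|I_t|\ge m).\tag{9}$$
The sums in (7) and (9) add up to $n$, so one is at least $n/2$. Hence $R\ge\sqrt n/(8b^{s+1})\ge\sqrt T/(8b^{s+2})$. ∎

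### A.8 Proof of Theorem 5.2

If $\bar R_1(n)=\infty$, all three terms are infinite, so assume it is finite. The lower bound follows from Step 1 of App. A.5, with a reactive single-change environment on each block. That step does not use (1).

For the upper bound, take $R>\bar R_1(n)$ and a policy $\pi$ with regret at most $R$ against reactive single-change environments of length $n$. Represent $\pi$ by kernels from histories to actions.

**Step 1: The restart rule.** Let $h$ be a history of $t-1<n$ rounds. Let $U_\theta(h)$ be the expected loss of $\pi$ in rounds $t,\dots,n$ when it continues from $h$ under regime $\theta$. Put $U(h)=\sup_\theta U_\theta(h)$, which is a known function of the history.

Before each round, replace the current copy of $\pi$ by a fresh one if it has played $n$ rounds or its history has $U(h)>2R$. A fresh copy has $U\le R$.

**Step 2: The number of runs.** Under a fixed regime, a copy reaches $U>2R$ with probability at most $1/2$. Indeed, consider the environment that waits for the first such history $h$ and then switches to a regime with $U_\theta(h)>2R$. It makes at most one change, and its regret is at least $2R$ times that probability.

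At most $T/n\le S+1$ runs last $n$ rounds, at most $S$ have a change point inside them, and at most one is cut off by the horizon. Every other run reaches $U>2R$ under its initial regime. Given the past at the start of a run, this has probability at most $1/2$. The expected number $Q$ of runs thus satisfies $Q\le2(S+1)+Q/2$, so $Q\le4(S+1)$.

**Step 3: The regret.** Cut the horizon at all restarts and change points. The expected number of pieces is at most $5(S+1)$. Each piece starts at a round determined by the past, with a regime $\theta$ determined by the past, and with a history satisfying $U_\theta(h)\le2R$. Losses are nonnegative, so the conditional expected loss of the piece is at most $2R$, however it ends.

The total regret is at most $10(S+1)R$. Let $R\downarrow\bar R_1(n)$. ∎
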